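# Undecidability of Exactly Optimal Search and Costly State Disambiguation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conitzer and Sandholm showed that choosing a limited number of queries to identify the state of the world is PSPACE-hard, and asked what happens when deliberation is costly instead. We answer this for their query model, with repeatable queries. The answer rests on a result about search. A stationary target lies in one of finitely many boxes. Each available look inspects at most three boxes, and finds the target with probability 1/2 if it is in one of them. We show that it is undecidable whether a given expected search time can be achieved, and we construct an instance in which no optimal search sequence is computable. Costly state disambiguation is therefore undecidable when each state-query pair has at most two consistent answers. With one consistent answer it is NP-complete. In contrast, the original problem is in PSPACE even when the query limit is written in binary. The undecidability results concern exact optimality: optimal values can be approximated to any precision.

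## 1 Introduction

An agent that pays for its deliberation must decide what to think about and when to stop. Decision theory specifies the best way to do this. We show that, in a very simple finite setting, no program meets the specification.

Conitzer and Sandholm [5] studied the complexity of several such metareasoning problems. Their main result is that STATE-DISAMBIGUATION, in which an agent has a limited number of queries to identify a fixed hidden state, is PSPACE-hard. The first research direction they propose is to replace the limit with a cost. Hay et al. [10] showed that optimal costly deliberation has bounded expected length, although its actual length can be unbounded.

The difficulty appears already in searching for a stationary target, where a policy is just a sequence of looks. If each look inspects one box, a greedy rule minimizes the expected search time [2, 12]. If looks inspect sets of boxes and never miss, the problem is min sum set cover, which is NP-hard [9]. Constraints on the searcher's movement also give NP-hardness [15]. We know of no earlier undecidability result for search of this kind.

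The closest undecidability results concern partially observable Markov decision processes [11] and probabilistic automata, including linearly ambiguous automata [7] and automata with commuting matrices [1]. In those models, actions move the hidden state. When a Markov decision process has a static hidden parameter with finitely many values, its worst-case value can be approximated [4]. An exact threshold problem for robust Markov decision processes with static uncertainty was recently shown to be undecidable [8]. Both models have an observable state that can serve as a finite control. In our setting nothing moves, every look is always available at the same cost, and nothing is observed until the search ends.

In Section 2 we show that exactly optimal search is undecidable, even with looks of at most three boxes and detection probability 1/2. In Section 3 we classify costly state disambiguation by the number of answers consistent with a state. We also show that no algorithm can always tell an agent whether to begin deliberating. In Section 4 we show that, with a limit in place of a cost, the lower bound of [5] is tight.

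## 2 Searching with overlapping looks

In this section we study an agent that must keep looking until it finds a target. We show that its optimal behavior can simulate any computation.

### 2.1 Motivating example

One of four modules has an intermittent fault. The prior probabilities are 0.24, 0.26, 0.26 and 0.24. Three tests exercise the modules $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$ respectively. When the faulty module is exercised, it reveals itself with probability 1/2.

Alternating between $\{1,2\}$ and $\{3,4\}$ takes 3.5 tests on average. The greedy rule runs $\{2,3\}$ first and then alternates, which takes $1+0.74\cdot3.5=3.59$ tests. Thus overlap already defeats the rule that is optimal for single boxes.

### 2.2 Definitions

**Definition 1 (SEARCH)** *We are given finitely many boxes with positive rational weights, a family of sets of boxes (the* looks*) covering all boxes, and a rational $\tau$. A target is placed in a box with probability proportional to its weight. A look containing that box finds it with probability 1/2, independently each time. Let $T^*$ be the least expected number of looks needed, over all infinite sequences of looks. We are asked whether $T^*\le\tau$.*

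Think of a look as halving the weight of each box in it. Define the *cost* of a sequence to be the sum, over $t\ge0$, of the total weight after $t$ looks. The expected search time is this cost divided by the initial total weight.

The cost is a sum of nonnegative continuous functions on the compact space of sequences, so it is lower semicontinuous. Hence the optimal sequences form a nonempty closed set.

### 2.3 Results

We reduce from a nondeterministic form of Conway's iterations [6], with fees added.

**Definition 2 (multiplier program)** *A multiplier program consists of an integer $m\ge2$ and finitely many* rules *$(i,f,\sigma)$. Here $i\in\{0,\dots,m-1\}$, $f\ge1$ is a rational such that $fm$ and $fi$ are integers, and $\sigma\in\{-1,0,1\}$ is a* fee*. Every $i$ has at least one rule. A* run *from a positive integer $n_0$ is an infinite sequence of rules $(i_k,f_k,\sigma_k)$ with $n_k\equiv i_k \pmod m$, where $n_{k+1}=f_kn_k$. Its* total fee *at discount $\lambda$ is*
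$$\sum_{k\ge0}\sigma_k\lambda^{t_k},\qquad\text{where } t_k=n_k+1+2\sum_{j<k}(n_j+1).$$

All looks have the same price, so we cannot attach fees to them directly. The next lemma lets us create exact charges through the timing of the looks at a box.

**Lemma 1** *Let $k\ge4$, $K$ and $c$ be integers with $|c|\le8$ and $2k+19\le K\le2^k$. One can compute a binary string of length $K$ with exactly $k$ ones such that*
$$\sum_{t=0}^{K-1}2^{-a(t)}=18(1-2^{-k})+c,$$
*where $a(t)$ is the number of ones among the first $t$ symbols.*

**Proof**: Let $R=(16+c)2^k-16$. This is the sum of $15+c$ copies of $2^k$ and the $k-4$ numbers $2^{k-1},\dots,2^4$. The number of terms is at most $k+19\le K-k$. Splitting a term larger than 1 into halves adds one term, and this can continue until there are $R\ge K-k$ terms. So $R$ is a sum of exactly $K-k$ powers of two, each at most $2^k$.

Write down $k$ ones. For each term $2^{k-j}$, insert a zero that is preceded by exactly $j$ ones. The ones contribute $2(1-2^{-k})$ to the sum, and the zeros contribute $R/2^k=16(1-2^{-k})+c$. ∎

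**Theorem 1** *From a multiplier program and an integer $n\ge1$, one can compute a SEARCH instance with at most three boxes per look and $\tau>0$, together with rationals $\kappa>0$ and $\lambda\in(0,1)$, such that:*

1. *$T^*=\tau+\kappa J$, where $J$ is the least total fee of a run from $n$ at discount $\lambda$;*
2. *from any optimal sequence one can compute a run from $n$ with total fee $J$;*
3. *the boxes, the looks, and all but two of the weights are independent of $n$.*

**Proof**: There will be two kinds of boxes. Heavy *guard boxes* force the searcher to walk through a finite graph. Four light *counter boxes* store numbers in the ratios of their weights, and make it profitable to branch correctly. The profit from each zero test is cancelled by a charge at the preceding one, so that only the fees distinguish one run from another.

Let $F$ be an integer at least as large as every multiplier $f$. Choose a multiple $L$ of $m$ with $L\ge\max(20,2mF)$ and $5FL\le2^{L/2}$. Put
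$$\lambda=2^{-L},\qquad K=5FL,\qquad \ell=20F,$$
so that $4K=\ell L$.

*Step 1: the control graph.* There is a node $A_i$ for each residue $i$ modulo $m$, and a node $B_\rho$ for each rule $\rho=(i,f,\sigma)$. A walk updates three counters $x,y,h$. It starts at an arbitrary fixed node $B_{\rho_0}$, with $x=h=n$ and $y=0$. After $s$ edges, define
$$Z=\lambda^s,\qquad X=\lambda^s2^{-mx},\qquad Y=\lambda^s2^{-my},\qquad D=\lambda^{s+h+1}.\tag{1}$$
Each edge has a *charge*, evaluated just before the edge is taken.

| Edge | From, to | Change in $(x,y,h)$ | Charge | Correct if |
|---|---|---|---|---|
| count | $A_i\to A_{i+1}$ | $(-1,1,0)$ | $0$ | $x>0$ |
| select $\rho=(i,f,\sigma)$ | $A_i\to B_\rho$ | $(0,0,0)$ | $(5+\sigma)Z-8X+3D$ | $x=0$ |
| multiply | $B_\rho\to B_\rho$ | $(f,-1,f-1)$ | $0$ | $y>0$ |
| return | $B_\rho\to A_0$ | $(0,0,0)$ | $5Z-8Y+3D$ | $y=0$ |

A walk is *correct* if all its edges are. Suppose a correct walk has just returned, with $(x,y,h)=(n_k,0,n_k)$. It then counts $n_k$ times, selects a rule applicable to $n_k$, multiplies $n_k$ times, and returns with $(f_kn_k,0,f_kn_k)$. So every finite correct walk extends to an infinite one, and infinite correct walks correspond to runs from $n$. If edges are numbered from 0, rule $k$ is selected at edge $t_k$.

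Along a correct walk all counters are nonnegative, so $X,Y\le Z$ and $D\le\lambda Z$. The counter being tested ($x$ at an $A$-node, $y$ at a $B$-node) is an integer. Take $\sigma=0$ for a return edge. If the tested counter is zero, a select or return edge has charge $(\sigma-3)Z+3D\le-Z$. If it is positive, that charge is at least $4Z-8\cdot2^{-m}Z\ge2Z$. This gives the following property.

(P) *After a correct walk of $s$ edges, every correct next edge has charge at most 0. The charge of any incorrect next edge exceeds that of any correct one by at least $\lambda^s$.*

A correct select or return edge numbered $s$ has charge $\sigma\lambda^s-3\lambda^s+3\lambda^{s+h+1}$. The next such edge is numbered $s+h+1$, and the first is numbered 0. The charges of an infinite correct walk therefore telescope to
$$-3+(\text{total fee of its run}).\tag{2}$$

*Step 2: the guard boxes.* Replace each edge of the control graph by a path of $4K$ *arcs*. Put each vertex in the *layer* given by its position on its path modulo $\ell$. The original nodes are in layer 0, and each arc leads to the next layer modulo $\ell$. Add isolated vertices so that all layers have the same number $b$ of vertices. Let $v_0$ be the start vertex.

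Each vertex $v$ has two guard boxes, $v^-$ and $v^+$. The looks are:

- a *filler* $\{v^-,v^+\}$ for each vertex $v$;
- an *arc look* $\{u^+,v^-\}$ for each arc $u\to v$.

Step 3 will add at most one counter box to each arc look.

Let $M=600\,b\,2^L$. Define $g_j=M(2\ell-j)$ for $0\le j<\ell$, and $g_{j+\ell}=g_j/2$ for all $j\ge0$. Then
$$g_j-g_{j+1}=M2^{-\lfloor j/\ell\rfloor}.$$
The guard boxes of layer $j$ have initial weight $g_j$, except that $v_0^-$ has weight $g_\ell$.

Divide a sequence of looks into *blocks* of length $b$, numbered from 0. The sequence *traces* a walk $v_0,v_1,\dots$ if, for each $j$, block $j$ consists of the fillers of the other $b-1$ vertices in the layer of $v_j$, in any order, followed by the arc look of $v_j\to v_{j+1}$. By induction, the weights at the start of block $j$ are then as follows. Box $v_j^-$ has weight $g_{j+\ell}$. For $0\le i<\ell$, every other guard box of layer $(j+i)\bmod\ell$ has weight $g_{j+i}$.

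Say that halving a guard box of weight $g_j$ has *rank* $j$. Lower ranks remove more weight. Every look halves exactly two guard boxes. Any sequence makes at most $2b-1$ halvings of rank 0, and at most $2b$ of each other rank. A tracing sequence makes all of these halvings, in order of rank. It therefore minimizes the total guard weight at every time simultaneously.

Hence all tracing sequences have the same guard cost $C$, and no sequence has less. The number $C$ is a rational that we can compute, namely twice the guard cost of the first $\ell$ blocks.

Now suppose that a sequence first departs from the tracing pattern in block $j$.

- Suppose the departure is among the first $b-1$ looks of the block. Only the unused fillers of the other vertices in the layer contain two guard boxes of weight $g_j$. So the departing look removes at least $(g_j-g_{j+1})/2$ less guard weight than a tracing look.
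- Suppose it is the last look. The only guard box of weight $g_j$ is now $v_j^+$, and a tracing look removes $(g_j+g_{j+1})/2$. The departing look either misses $v_j^+$ or is the filler of $v_j$. It removes at most $g_{j+1}$ in the first case and $(g_j+g_{j+\ell})/2$ in the second.

In every case the shortfall is at least $(g_{j+1}-g_{j+2})/2$. It cannot be recovered at another time, because tracing is optimal at all times. If $j<4K(s+1)$, then $(j+1)/\ell\le L(s+1)$, and so the guard cost is at least
$$C+\tfrac12M\lambda^{s+1}=C+300\,b\lambda^s.\tag{3}$$

*Step 3: the counter boxes.* Add four boxes, numbered $1,\dots,4$. Their initial weights are the values of $Z,X,Y,D$ in (1) at $s=0$. Only those of $X$ and $D$ depend on $n$.

To maintain (1) along an edge that changes the counters by $(\Delta x,\Delta y,\Delta h)$, we must halve these boxes
$$L,\qquad L+m\Delta x,\qquad L+m\Delta y,\qquad L+L\Delta h$$
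times respectively. These are integers between $L/2$ and $2FL$, so each is an admissible $k$ in Lemma 1.

For each edge and each counter box $i$, apply Lemma 1 with this $k$, and with $c$ equal to the box's coefficient in the edge's charge. Number the arcs of the edge $1,\dots,4K$. Add box $i$ to the look of arc $4t+i$ exactly when symbol $t+1$ of the string is a one. Different boxes use different arcs, so every look has at most three boxes.

Suppose the edge is traced, and box $i$ goes from weight $w_i$ to $w_i'=2^{-k}w_i$. Count the weight of the box just before each look. In the four blocks of arcs $4t+1,\dots,4t+4$, this weight is $w_i2^{-a(t)}$ for $i$ blocks and $w_i2^{-a(t+1)}$ for $4-i$ blocks. The box's cost over the edge is therefore
$$bw_i\sum_{t=0}^{K-1}\Big(4\cdot2^{-a(t)}-(4-i)\big(2^{-a(t)}-2^{-a(t+1)}\big)\Big)=b(68+i)(w_i-w_i')+4bcw_i.$$
Define $\Phi(w)=b\sum_{i=1}^4(68+i)w_i$. Summing over the four boxes, tracing an edge of charge $\chi$ has counter cost
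$$\Phi(w)-\Phi(w')+4b\chi.\tag{4}$$
Also $\Phi(w')\le2^{-L/2}\Phi(w)\le2^{-10}\Phi(w)$. After a correct walk of $s$ edges, $\Phi(w)\le288\,b\lambda^s$.

*Step 4: optimal sequences trace correct walks.* Suppose a sequence $\xi$ begins by tracing a correct walk of $s\ge0$ edges, but not one of $s+1$ edges. Let $w$ be the counter weights after these $s$ edges. Let $\xi'$ agree with $\xi$ up to that point and then trace an infinite correct continuation, whose first edge has charge $\chi^*$.

The guard cost of $\xi'$ is $C$. By (4) and (P), its remaining counter cost is at most
$$\Phi(w)+4b\chi^*\le288\,b\lambda^s.$$

If $\xi$ departs from the tracing pattern within the next $4K$ blocks, then (3) shows that it costs more than $\xi'$. Otherwise $\xi$ traces an incorrect edge. Its guard cost is at least $C$, and its counter cost on that edge alone is at least
$$\Phi(w)-2^{-10}\cdot288\,b\lambda^s+4b(\chi^*+\lambda^s)>\Phi(w)+4b\chi^*.$$
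Again it costs more than $\xi'$.

So every optimal sequence traces an infinite correct walk, and the corresponding run can be read from its arc looks. Conversely, every run from $n$ is traced by some sequence. By (2) and (4), such a sequence has cost
$$C+\Phi(w^0)-12b+4b\cdot(\text{total fee of the run}),$$
where $w^0$ denotes the initial counter weights. Let $W$ be the initial total weight of all boxes. The theorem holds with $\tau=(C+\Phi(w^0)-12b)/W$ and $\kappa=4b/W$. ∎

To apply Theorem 1 we need two standard facts. First, counter machines compute all partial recursive functions [13]. Second, let $I_j$ be the set of programs $e$ that halt on input $e$ with output $j$. Then $I_0$ and $I_1$ are disjoint and $\Sigma^0_1$-complete, and no computable set contains one while avoiding the other (Kleene; see [14]). Here $\Sigma^0_1$ is the class of recursively enumerable sets, and $\Pi^0_1$ is the class of their complements.

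We also use the prime encoding of Minsky and Conway [6, 13], which turns a counter machine, deterministic or not, into a multiplier program. Give the accepting state a self-loop with fee $-1$ and the rejecting state a self-loop with fee $+1$. All other transitions have fee 0. Assign distinct primes $p_z$ to the states and $p_c$ to the counters. Let $m$ be their product, and let $P>m$ be another prime. Encode state $z$ with counter values $\nu_c$ as $p_z\prod_cp_c^{\nu_c}$ times any power of $P$.

The residue $i$ of a code modulo $m$ determines the state and which counters are zero. For each transition $z\to z'$ enabled at that residue, changing counter $c$ by $\delta\in\{-1,0,1\}$, include a rule with multiplier $Pp_{z'}p_c^{\delta}/p_z$ and the transition's fee. This multiplier exceeds 1, and its denominator divides both $m$ and $i$. Give each unused residue the rule $(i,1,0)$. Runs from a code now correspond to computations of the machine.

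**Theorem 2** *SEARCH is $\Pi^0_1$-hard, and hence undecidable. This holds even for one fixed family of looks with at most three boxes each, when only $\tau$ and two weights vary.*

**Proof**: Fix a deterministic counter machine that accepts $e\in I_0$, rejects $e\in I_1$, and otherwise runs forever. Apply Theorem 1 to its multiplier program and the code of its initial configuration on input $e$. The total fee of the unique run is negative, positive or zero in these three cases. Hence
$$T^*<\tau\iff e\in I_0,\qquad\qquad T^*>\tau\iff e\in I_1.\tag{5}$$
In particular, $T^*\le\tau$ exactly when $e\notin I_1$. ∎

Theorem 2 leaves open whether each instance has its own program for searching optimally. The next theorem rules this out.

**Theorem 3** *There is a SEARCH instance, with at most three boxes per look, in which no optimal sequence is computable. No algorithm with access to fair coins achieves expected search time $T^*$ in this instance either.*

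**Proof**: We use Kleene's tree of separating sets. A nondeterministic counter machine guesses bits $\beta_0,\beta_1,\dots$. After guessing $\beta_k$, it runs each program $e\le k$ on input $e$ for $k$ steps. It rejects if one of them outputs $1-\beta_e$, and it never accepts. The computations that never reject are exactly those whose bits are 0 on $I_0$ and 1 on $I_1$. Such computations exist, but none is computable.

These computations have total fee 0, and all others have positive total fee. By Theorem 1, a computable optimal sequence would give a computable computation with fee 0, which is impossible.

A randomized algorithm achieving $T^*$ would output an optimal sequence with probability 1. Every finite string of coin tosses has positive probability. So the output produced from any such string is a prefix of an optimal sequence, and some extension of the string produces arbitrarily long output. Searching repeatedly for such extensions computes an infinite sequence whose prefixes all extend to optimal sequences. The set of optimal sequences is closed, so this sequence is optimal, a contradiction. ∎

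If the bound on the size of looks is dropped, both undecidability and Theorem 3 hold with a uniform prior. Scale the weights to integers, and replace a box of weight $w$ by $w$ boxes that belong to the same looks. The instance of Theorem 3 is then simply a finite set system.

## 3 Disambiguating state when deliberation is costly

We now turn to the model of [5], with the limit on queries replaced by a unit cost. We show that the smallest possible amount of ambiguity in the answers makes the problem undecidable.

### 3.1 Motivating example

Suppose that identifying the faulty module of Section 2.1 is worth 10, each test costs 1, and the agent may give up. Alternating between the two outer tests has expected net utility 6.5. If the agent instead had $N$ free tests, only the number of times it runs each test would matter. With a cost the order matters too, and there is no last step from which to reason backward.

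### 3.2 Definitions

**Definition 3 (COSTLY-DISAMBIGUATION)** *We are given*

- *a finite set $\Theta$ of states, with a rational prior $p$ and rational utilities $u(\theta)\ge0$;*
- *a finite set $Q$ of queries, each a list of subsets of $\Theta$ (its* answers*) whose union is $\Theta$;*
- *a rational target $G$.*

*An answer is* consistent *with the states it contains. Each time a query is asked, the agent pays 1 and receives an independent, uniformly random answer among those consistent with the true state. The agent may stop at any time. It then receives $u(\theta)$ if $\theta$ is the only state consistent with all the answers, and 0 otherwise. The* value *$V$ is the supremum of expected net utility over all policies. We are asked whether $V\ge G$.*

States, queries, answers and utilities are as in [5]. The supremum is attained in all the instances that we construct.

### 3.3 Results

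We begin with the restriction used in Theorem 3 of [5].

**Theorem 4** *COSTLY-DISAMBIGUATION is NP-complete when each state-query pair has exactly one consistent answer.*

**Proof**: A query that does not split the set of remaining states can be omitted. So some optimal policy is a branching tree with at most $|\Theta|$ leaves, which we can guess and evaluate in polynomial time.

For hardness we use min sum set cover. Given subsets covering a set $E$, it is NP-hard to order them so as to minimize the average position at which an element is first covered [9]. Create two states per element, with a uniform prior. For each subset $S$, create a query that names the state if its element is in $S$, and otherwise reports that the element is outside $S$. Let every utility be $|Q|+1$.

Because states come in pairs, none is identified before its element is covered. Giving up is never optimal, since finishing costs at most $|Q|$. Hence $V$ is $|Q|+1$ minus the least average position. ∎

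**Theorem 5** *COSTLY-DISAMBIGUATION is $\Pi^0_1$-complete, and $V$ can be computed to any given additive precision. Hardness holds even when each state-query pair has at most two consistent answers, each query has at most four answers, all utilities are equal, and only $p$ and $G$ vary. Some instance satisfying the first three restrictions has no computable optimal policy.*

**Proof**: Let $U$ be the largest utility. Let $V_N$ be the best net utility of a policy that asks at most $N$ queries; this is a rational that we can compute. As in [10], a policy with nonnegative net utility asks at most $U$ queries in expectation. It therefore asks more than $N$ with probability at most $U/N$. Cutting it off at $N$ queries loses at most $U^2/N$, so
$$V_N\le V\le V_N+U^2/N.$$
This gives the approximation. It also shows that $V\ge G$ exactly when $V_N+U^2/N\ge G$ for every $N\ge1$, which is a $\Pi^0_1$ condition.

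For hardness, take an instance from Theorem 2. Let the states be the boxes, and let the prior be the normalized weights. For each look $S$, create a query whose answers are $\Theta$ and the singletons $\{\theta\}$ for $\theta\in S$. If the true state is in $S$, this query identifies it with probability 1/2. In every other case it returns $\Theta$. Give all states a common utility $U>2|Q|$.

From any point, cycling through the queries identifies the state at expected cost at most $2|Q|$. So giving up is strictly suboptimal, as is asking a query after the state is known. What remains of a policy is the infinite sequence of queries that it asks while the answer is $\Theta$. Hence $V=U-T^*$, and optimal policies correspond to optimal sequences. Setting $G=U-\tau$ proves hardness. Applying the same translation to Theorem 3 proves the last claim. ∎

An agent might not need the value or a whole policy, but only its next step. Even this cannot be computed.

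**Theorem 6** *No algorithm halts on every instance of COSTLY-DISAMBIGUATION and reports either "stop" or "ask a query" in agreement with the first step of some optimal policy. This holds even with at most two consistent answers per state-query pair and at most four answers per query.*

**Proof**: Take the SEARCH instance for $e$ from Theorem 2. Translate it as in Theorem 5, with $U=3\tau+2|Q|+8$. Let $\varepsilon=1/(U-\tau)$, so that $\varepsilon\le1/8$ and $\varepsilon U\le3/2$.

Multiply the prior by $\varepsilon$, and add a state $d$ with probability $1-\varepsilon$ and utility 0. In each query, replace the answer $\Theta$ by $\Theta\cup\{d\}$. Then add the query $q^*=(\{d\},\Theta)$. A deterministic policy begins in one of three ways.

- It stops, for net utility 0.
- It asks $q^*$. The best such policy has net utility $-1+\varepsilon(U-T^*)=\varepsilon(\tau-T^*)$.
- It asks another query. If it then stops on the uninformative answer, its net utility is at most $\varepsilon U/2-1<0$. Otherwise it asks at least two queries in state $d$, and its net utility is at most $\varepsilon U-2(1-\varepsilon)<0$.

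By (5), every optimal policy asks a query if $e\in I_0$, and every optimal policy stops if $e\in I_1$. The supposed algorithm would therefore separate $I_0$ from $I_1$. ∎

## 4 Disambiguating state when deliberation is limited

In this section we show that the cost is essential to the results above.

### 4.1 Definitions and results

**Definition 4 (STATE-DISAMBIGUATION [5])** *We are given $\Theta,p,u,Q,G$ as in Definition 3, and an integer $N$. Queries are free. We are asked whether some policy that asks at most $N$ queries has expected utility at least $G$.*

If $N$ is written in unary, depth-first search solves this in polynomial space. If $N$ is written in binary, histories can be exponentially long, and backward induction gives only an exponential time bound. To do better, we use the fact that the set of consistent states shrinks fewer than $|\Theta|$ times.

**Theorem 7** *STATE-DISAMBIGUATION is PSPACE-complete, even when queries may be repeated and $N$ is written in binary.*

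**Proof**: Hardness is Theorem 4 of [5]. For membership, let $d(q,\theta)$ be the number of answers to $q$ that contain $\theta$. Consider a history that asks each query $q$ exactly $k_q$ times and leaves the set $S$ of consistent states. Given $\theta\in S$, its answers have probability $\prod_qd(q,\theta)^{-k_q}$. So the largest possible contribution of its continuations to the expected utility depends only on $S$ and $k$. Call this contribution $H(S,k)$. Then $H(\emptyset,k)=0$ and
$$H(\{\theta\},k)=p(\theta)u(\theta)\prod_qd(q,\theta)^{-k_q}.$$

Now let $|S|\ge2$. Write $|k|=\sum_qk_q$, and let $e_q$ be the unit vector for $q$. Let $\alpha_q$ be the number of answers to $q$ that contain all of $S$, and put
$$\gamma(k,q)=\sum_{a\in q:\ S\not\subseteq a}H(S\cap a,\,k+e_q).$$
We have $H(S,k)=0$ if $|k|=N$. Otherwise
$$H(S,k)=\max_q\big[\gamma(k,q)+\alpha_qH(S,k+e_q)\big].$$

For $k\le k'$ with $|k'|\le N$, let $R_S(k,k')$ be the maximum of
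$$\sum_{j}\alpha_{q_1}\cdots\alpha_{q_{j-1}}\,\gamma(k+e_{q_1}+\dots+e_{q_{j-1}},\,q_j)$$
over query sequences $q_1,q_2,\dots$ with count vector $k'-k$. Unrolling the recurrence shows that $H(S,k)$ is the maximum of $R_S(k,k')$ over $k'\ge k$ with $|k'|=N$.

We have $R_S(k,k)=0$ and $R_S(k,k+e_q)=\gamma(k,q)$. A product of the $\alpha_q$ is nonnegative and does not depend on the order of its factors. So longer sequences can be split in the middle:
$$R_S(k,k')=\max_{k''}\Big[R_S(k,k'')+\Big(\prod_q\alpha_q^{\,k''_q-k_q}\Big)R_S(k'',k')\Big].$$
Here $k\le k''\le k'$, $|k''-k|=\lfloor|k'-k|/2\rfloor$, and $0^0=1$.

This recursion has depth $O(|\Theta|\log(N+2))$, because $\gamma$ refers only to proper subsets of $S$. The arguments of each call have polynomial length. Multiply all values by $\prod_{q,\theta}d(q,\theta)^N$, and by the denominators of $G$ and of the numbers $p(\theta)u(\theta)$. All values are then integers with at most exponentially many bits.

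Each call performs a constant number of rounds of sums, products and maxima, on lists of at most exponential total length. These operations are in uniform $\mathrm{NC}^2$, so they need space only polylogarithmic in that length [3]. If we recompute each bit of a recursive value whenever it is needed, each level of the recursion uses polynomial space. So does the whole computation, including the comparison of $H(\Theta,0)$ with $G$. ∎

## 5 Conclusion and future research

With a limit on deliberation, state disambiguation is PSPACE-complete, so the lower bound of [5] is tight. With a cost, it is NP-complete when the state determines every answer, and undecidable once a state can be consistent with two answers to a query. In some finite instances no program deliberates optimally, however long it is allowed to plan. The obstacle is already present in searching for a stationary target, three boxes at a time. Algorithms for the general problem must therefore settle for approximate optimality.

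Several questions remain: 1) whether SEARCH is decidable when looks have at most two boxes, the only size left between the greedy rule and Theorem 2; 2) whether COSTLY-DISAMBIGUATION is decidable for yes/no queries; and 3) whether Theorem 2 holds for every fixed rational detection probability strictly between 0 and 1.
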